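# A Short Proof of Strong Convergence of the Zegeye–Shahzad Extragradient Method in Uniformly Convex and $q$-Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Zegeye and Shahzad. It concerns an inverse strongly accretive mapping and finitely many strictly pseudocontractive self-mappings of a closed convex sunny nonexpansive retract of a uniformly convex and $q$-uniformly smooth Banach space. For admissible parameters, their iteration converges strongly to a common fixed point that solves the variational inequality, provided that such a point exists. Our proof needs neither a weakly sequentially continuous duality mapping nor their conditions on successive differences of the parameters.

## 1. Introduction

Let $E$ be a smooth real Banach space, and fix $q>1$. For $x\in E$, write $j(x)$ for the unique element of $E^*$ with
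$$\langle x,j(x)\rangle=\|x\|^q,\qquad \|j(x)\|=\|x\|^{q-1}.\tag{1}$$
The mapping $j$ is odd. Since $j(x)$ is a positive multiple of $J(x)$, where $J$ is the normalized duality mapping, the two are interchangeable in sign conditions.

Let $C\subseteq E$ be nonempty, closed and convex. A mapping $A:C\to E$ is *$\eta$-inverse strongly accretive*, where $\eta>0$, if
$$\langle Ax-Ay,j(x-y)\rangle\ge\eta\|Ax-Ay\|^q,\qquad \forall x,y\in C.\tag{2}$$
A mapping $T:C\to C$ is *$\lambda$-strictly pseudocontractive* if $I-T$ is $\lambda$-inverse strongly accretive. A *nonexpansive* mapping is a $1$-Lipschitz one. We write $F(T)$ for the fixed point set of $T$, and
$$VI(C,A):=\{x\in C:\langle Ax,j(y-x)\rangle\ge0,\ \forall y\in C\}\tag{3}$$
for the solution set of the variational inequality.

In 2006, Aoyama et al. [1] approximated points of $VI(C,A)$ weakly by averaged iterates of $Q_C(I-\gamma A)$, where $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$. In 2013, Zegeye and Shahzad [2] considered the scheme
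$$\begin{aligned}z_n&=c_nx_n+(1-c_n)Sx_n,\\ x_{n+1}&=Q_C\big[(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Q_C(I-\gamma A)z_n\big)\big],\end{aligned}\tag{4}$$
where $S$ is an average of the identity and finitely many strict pseudocontractions. Their main result [2, Theorem 12] gives strong convergence in uniformly convex and $q$-uniformly smooth spaces. Besides the hypotheses listed in Section 3, it assumes a weakly sequentially continuous duality mapping and
$$|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|+|c_n-c_{n-1}|=o(\alpha_{n-1}).\tag{5}$$
Their proof first shows that $x_{n+1}-x_n\to0$. It then treats two cases by means of the demiclosedness principle and the sequence lemmas of Xu [3] and Maingé [4].

The closest general result that we know is due to Aoyama and Toyoda [5, Theorem 3.1], who extend work of Saejung [6]. It treats Halpern's iteration [7] for strongly nonexpansive sequences of mappings that satisfy the so-called NST condition (I), and it requires neither weak continuity nor (5). Its proof relies on the same two sequence lemmas and on Reich's convergence theorem [8].

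*Question.* Can the convergence of (4) be proved briefly without quoting any of these tools?

We show that it can, by means of two observations. First, one inequality, (12) below, shows that Reich's approximating sequence has asymptotic radius zero, and this constructs the limit $p$. Second, a step of (4) needs attention only if it fails to shrink $\|x_n-p\|$ by the factor $1-\alpha_n$. Along those steps, uniform convexity makes $x_n$ an approximate fixed point.

## 2. Preliminaries

From now on, $E$ is uniformly convex and $q$-uniformly smooth. *Uniform convexity* means that to each $\varepsilon>0$ there corresponds $\delta>0$ such that $\|x+y\|\le2(1-\delta)$ whenever $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\varepsilon$. We use *$q$-uniform smoothness* in the equivalent form given by Xu [9]: there is a constant $\kappa>0$, called $c_q$ in [2], for which the right-hand inequality in
$$\|x\|^q+q\langle y,j(x)\rangle\le\|x+y\|^q\le\|x\|^q+q\langle y,j(x)\rangle+\kappa\|y\|^q\tag{6}$$
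holds for all $x,y\in E$. The left-hand inequality is a rearrangement of Young's inequality $q\langle x+y,j(x)\rangle\le\|x+y\|^q+(q-1)\|x\|^q$.

The mapping $j$ is uniformly continuous. Indeed, three applications of (6) give
$$\begin{aligned}\|y\|^q+q\langle x+h-y,j(y)\rangle&\le\|x+h\|^q\\&\le\|y\|^q+q\langle x-y,j(y)\rangle+q\langle h,j(x)\rangle+\kappa\|x-y\|^q+\kappa\|h\|^q.\end{aligned}$$
Cancelling and taking the supremum over $\|h\|=\|x-y\|$, we get $\|j(x)-j(y)\|\le(2\kappa/q)\|x-y\|^{q-1}$.

We quote only two further facts. One is Banach's contraction principle. The other is that $E$ is reflexive, so that a continuous convex coercive function on $E$ attains its minimum.

A *retraction* of $E$ onto $K\subseteq E$ is a mapping $Q:E\to K$ that fixes each point of $K$. It is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in E$ and $t\ge0$.

The statements of the next three lemmas are known. We prove each of them.

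**Lemma 1** (cf. Schu [10]). *Let $\{t_n\}\subset[a,b]\subset(0,1)$, and let $\|u_n\|,\|v_n\|\le r_n$, where $\{r_n\}$ is bounded. If $r_n-\|t_nu_n+(1-t_n)v_n\|\to0$, then $u_n-v_n\to0$.*

*Proof.* Let $m=\min\{a,1-b\}$, $R>\sup_n r_n$ and $\varepsilon>0$, and let $\delta$ correspond to $\varepsilon/R$. If $\|u_n-v_n\|\ge\varepsilon$, then $r_n\ge\varepsilon/2$ and
$$\|t_nu_n+(1-t_n)v_n\|\le m\|u_n+v_n\|+(1-2m)r_n\le r_n-2m\delta r_n\le r_n-m\delta\varepsilon .$$
This can happen for only finitely many $n$. □

**Lemma 2** (cf. Bruck [11]). *Let $K\subseteq E$ be nonempty. For each $x\in E$, at most one $p\in K$ satisfies*
$$\langle x-p,j(y-p)\rangle\le0,\qquad\forall y\in K.\tag{7}$$
*A mapping $Q:E\to K$ is a sunny nonexpansive retraction if and only if $p=Qx$ satisfies (7) for every $x$.*

*Proof.* Let $(x,p)$ and $(x',p')$ satisfy (7). Take $y=p'$ and $y=p$, respectively, and add. This gives $\|p-p'\|^q\le\langle x-x',j(p-p')\rangle$, so $\|p-p'\|\le\|x-x'\|$. Hence $p$ is unique, and a mapping $Q$ satisfying (7) is nonexpansive. Such a $Q$ is a sunny retraction by uniqueness, since (7) holds for $(x,x)$ when $x\in K$, and passes from $(x,p)$ to $(p+t(x-p),p)$ for $t\ge0$.

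Conversely, let $Q$ be a sunny nonexpansive retraction, $p=Qx$ and $y\in K$. For $t>0$, we have $Q(p+t(x-p))=p$ and $Qy=y$, so (6) gives
$$\|y-p\|^q\le\|y-p-t(x-p)\|^q\le\|y-p\|^q-qt\langle x-p,j(y-p)\rangle+\kappa t^q\|x-p\|^q.$$
Cancel, divide by $t$, and let $t\downarrow0$. □

**Lemma 3** (cf. Reich [8], Shioji and Takahashi [12]). *Let $V:E\to E$ be nonexpansive with $F(V)\ne\emptyset$. There is a sunny nonexpansive retraction $Q$ of $E$ onto $F(V)$. Moreover, if $u\in E$, $p=Qu$, and $\{w_n\}$ is bounded with $w_n-Vw_n\to0$, then*
$$\limsup_{n\to\infty}\,\langle u-p,j(w_n-p)\rangle\le0.\tag{8}$$

*Proof.* Fix $u\in E$. For $k\ge1$, let $v_k$ be the fixed point of the contraction $x\mapsto(u+kVx)/(k+1)$, so that
$$u-v_k=k(v_k-Vv_k).\tag{9}$$
As $V$ is nonexpansive, $\langle(w-Vw)-(v_k-Vv_k),j(w-v_k)\rangle\ge0$. Therefore
$$\langle u-v_k,j(w-v_k)\rangle\le k\langle w-Vw,j(w-v_k)\rangle,\qquad\forall w\in E.\tag{10}$$
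In particular,
$$\|v_k-w\|^q\le\langle u-w,j(v_k-w)\rangle,\qquad\forall w\in F(V).\tag{11}$$
Thus $\{v_k\}$ is bounded, and $v_k-Vv_k\to0$ by (9).

Let $p$ minimize the continuous convex coercive function $\varphi(x)=\limsup_k\|v_k-x\|$, and put $R=\varphi(p)$. Since $v_k-Vv_k\to0$, we have $\varphi(Vp)\le R$. The midpoint $\bar p$ of $p$ and $Vp$ satisfies $\varphi(\bar p)\ge R$. Along a subsequence on which $\|v_k-\bar p\|\to\varphi(\bar p)$, Lemma 1 therefore applies to $v_k-p$ and $v_k-Vp$, with $t_k=1/2$ and $r_k$ the larger of their norms. It gives $Vp=p$.

Now (6) and (11), with $w=p$, yield for $0<t<1/q$
$$\|v_k-p-t(u-p)\|^q\le(1-qt)\|v_k-p\|^q+\kappa t^q\|u-p\|^q.\tag{12}$$
Taking upper limits and using the minimality of $R$, we get $R^q\le(1-qt)R^q+\kappa t^q\|u-p\|^q$. That is, $qR^q\le\kappa t^{q-1}\|u-p\|^q$. Letting $t\downarrow0$ gives $R=0$, so $v_k\to p$.

For each fixed $k$, (10) gives $\limsup_n\langle u-v_k,j(w_n-v_k)\rangle\le0$. As $k\to\infty$, these pairings converge to $\langle u-p,j(w_n-p)\rangle$ uniformly in $n$, because $\{w_n\}$ is bounded and $j$ is uniformly continuous. This proves (8). For constant sequences in $F(V)$, (8) is (7) with $K=F(V)$. By Lemma 2, $Qu:=p$ defines the required retraction. □

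## 3. Main Results

Let $C$ be a nonempty closed convex subset of $E$, and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$. Let $A:C\to E$ be $\eta$-inverse strongly accretive, and let $T_i:C\to C$ be $\lambda_i$-strictly pseudocontractive for $i=1,\dots,N$. Put $\lambda=\min_i\lambda_i$. Choose weights $\theta_i\ge0$ with sum $1$, and numbers
$$0<\mu<\min\{1,(q\lambda/\kappa)^{1/(q-1)}\},\qquad0<\gamma<(q\eta/\kappa)^{1/(q-1)}.\tag{13}$$
Set
$$S=(1-\mu)I+\mu\sum_{i=1}^N\theta_iT_i,\qquad G=Q_C(I-\gamma A),\qquad F=\bigcap_{i=1}^NF(T_i).$$
Starting from $x_0\in C$, scheme (4) reads
$$\begin{aligned}z_n&=c_nx_n+(1-c_n)Sx_n,&\qquad y_n&=\beta_nx_n+(1-\beta_n)Gz_n,\\ d_n&=(1-\alpha_n)y_n,& x_{n+1}&=Q_Cd_n.\end{aligned}\tag{14}$$
Our only conditions on the control sequences are
$$\{\alpha_n\}\subset(0,1),\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\{\beta_n\},\{c_n\}\subset[a,b]\subset(0,1).\tag{15}$$

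The following theorem contains [2, Theorem 12]. The equality $F(S)=F$ is part of the statement there. We prove it when all the weights are positive and keep it as a hypothesis otherwise.

**Theorem 4.** *Let $E$ be a real uniformly convex and $q$-uniformly smooth Banach space. With the data above, let $\{x_n\}$ be generated by (14), subject to (13) and (15). Suppose that $\mathcal F:=F\cap VI(C,A)\ne\emptyset$ and, if some $\theta_i$ vanishes, that $F(S)=F$. Then there is a unique sunny nonexpansive retraction $Q_{\mathcal F}$ of $E$ onto $\mathcal F$, and $\{x_n\}$ converges strongly to $p=Q_{\mathcal F}(0)$. In particular,*
$$p\in F\quad\text{and}\quad\langle Ap,J(x-p)\rangle\ge0,\qquad\forall x\in F.\tag{16}$$

*Proof.* **Step 1: the limit.** If $B:C\to E$ is $\sigma$-inverse strongly accretive and $s>0$, then (6) gives
$$\|x-y-s(Bx-By)\|^q\le\|x-y\|^q-s(q\sigma-\kappa s^{q-1})\|Bx-By\|^q.$$
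By (13), it follows that $G$ and $S=\sum_i\theta_i\big(I-\mu(I-T_i)\big)$ are nonexpansive. Both map $C$ into $C$.

By Lemma 2, a point $x\in C$ satisfies $Gx=x$ exactly when $\langle-\gamma Ax,j(y-x)\rangle\le0$ for all $y\in C$. So $F(G)=VI(C,A)$. Clearly $F\subseteq F(S)$. Fix $f\in\mathcal F$. If $Sx=x$, then
$$0=\sum_i\theta_i\langle x-T_ix,j(x-f)\rangle\ge\sum_i\theta_i\lambda_i\|x-T_ix\|^q.$$
So $F(S)=F$ also holds when all the weights are positive.

The mapping $V=\frac12(S+G)Q_C:E\to C$ is nonexpansive and fixes each point of $\mathcal F$. If $Vx=x$, then $x\in C$, and $x-f$ is the midpoint of $Sx-f$ and $Gx-f$. Both have norm at most $\|x-f\|$, so uniform convexity forces $Sx=Gx=x$. Hence $F(V)=\mathcal F$, and Lemmas 3 and 2 give the existence and uniqueness of $Q_{\mathcal F}$. The point $p=Q_{\mathcal F}(0)$ satisfies (16), since $p\in\mathcal F$ and $F\subseteq C$.

**Step 2: the basic estimates.** Put $r_n=\|x_n-p\|$. Since $Sp=Gp=p$,
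$$\|z_n-p\|\le r_n,\qquad\|y_n-p\|\le\beta_nr_n+(1-\beta_n)\|z_n-p\|\le r_n.\tag{17}$$
We have $r_{n+1}\le\|d_n-p\|$ and $(d_n-p)+\alpha_np=(1-\alpha_n)(y_n-p)$. The triangle inequality and the left half of (6) give, respectively,
$$r_{n+1}\le(1-\alpha_n)\|y_n-p\|+\alpha_n\|p\|,\tag{18}$$
$$r_{n+1}^q\le(1-\alpha_n)r_n^q+q\alpha_n\langle-p,j(d_n-p)\rangle.\tag{19}$$
By (17), (18) and induction, $r_n\le\max\{r_0,\|p\|\}$. Thus all the sequences in (14) are bounded.

**Step 3: convergence.** Fix $\varepsilon>0$. We claim that, for all $n$ from some index $n_0$ on,
$$r_{n+1}^q\le(1-\alpha_n)r_n^q+\alpha_n\varepsilon.\tag{20}$$
This is immediate for $n$ outside the set
$$M=\{n:r_{n+1}>(1-\alpha_n)r_n\}.$$
So assume that $M$ is infinite, and let $n\to\infty$ within $M$. By (17), (18) and the definition of $M$,
$$0\le(1-b)\big(r_n-\|z_n-p\|\big)\le r_n-\|y_n-p\|\le\frac{\alpha_n\|p\|}{1-\alpha_n}\longrightarrow0.\tag{21}$$
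Apply Lemma 1 to the pairs $(x_n-p,\,Sx_n-p)$ and $(x_n-p,\,Gz_n-p)$. It gives $x_n-Sx_n\to0$ and $x_n-Gz_n\to0$. By (14), then, $z_n-x_n\to0$ and $d_n-x_n\to0$. As $G$ and $V$ are nonexpansive, we obtain in turn
$$x_n-Gx_n\to0,\qquad x_n-Vx_n\to0,\qquad d_n-Vd_n\to0\qquad(n\in M).$$
Lemma 3 with $u=0$ shows that $q\langle-p,j(d_n-p)\rangle\le\varepsilon$ for all large $n\in M$. Together with (19), this proves (20).

Subtracting $\varepsilon$ from both sides of (20) and iterating, we find
$$r_{n+1}^q-\varepsilon\le(r_{n_0}^q-\varepsilon)\prod_{k=n_0}^n(1-\alpha_k),\qquad n\ge n_0.$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $\limsup_nr_n^q\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. □

Taking $N=1$ and $T_1=I$ gives a result for the variational inequality alone.

**Corollary 5.** *Let $E$, $C$, $Q_C$, $A$, $\gamma$, $\{\alpha_n\}$ and $\{\beta_n\}$ be as in Theorem 4, with $VI(C,A)\neq\emptyset$. For every $x_0\in C$, the sequence*
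$$x_{n+1}=Q_C\big[(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Q_C(I-\gamma A)x_n\big)\big]$$
*converges strongly to $Q_{VI(C,A)}(0)$.*

In a Hilbert space, (6) holds with $q=2$ and $\kappa=1$, and (7) characterizes the metric projection $P_K$. Theorem 4 then takes the following form.

**Corollary 6.** *In the setting of Theorem 4, let $E$ be a real Hilbert space, $q=2$, $Q_C=P_C$, $0<\mu<\min\{1,2\lambda\}$ and $0<\gamma<2\eta$. Then $\{x_n\}$ converges strongly to the element of $\mathcal F$ of least norm.*

*Remark 7.* Compared with [2], the proof omits the estimates of successive differences, weak cluster points of the iterates, demiclosedness, and Maingé's lemma with its two cases. It also constructs $Q_{\mathcal F}$, whose existence is taken as known in [2].

The sequence $\{d_n\}$ is a Halpern sequence of the kind studied in [5], so our contribution is the proof rather than the weaker hypotheses. The proof in [5] quotes Reich's theorem, an inequality of type (8), and the lemmas of Xu and Maingé (Lemmas 2.3, 2.2, 2.7 and 2.9 there). It adds three lemmas on eventually increasing reindexings (Lemmas 2.10, 2.11 and 3.2). It then runs the approximate fixed point argument twice, first to show that the distances converge and then to show that their limit is zero. With the set $M$, that argument runs once, along an ordinary subsequence, and Lemma 3 proves all that is needed of Reich's theorem.

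*Remark 8.* Several ideas above come from earlier work.

- The minimizer of $\varphi$ is Edelstein's asymptotic center [13]. Morales [14] used $\varphi$ and the perturbation $p+t(u-p)$ to prove Reich's theorem; see the account by Kohlenbach and Sipoş [15, Section 3]. That proof extracts convergent subsequences and then shows that their limits agree. Inequality (12) replaces both stages.
- The computations in Step 1 are standard (see [1, 2]), and the use of an average to describe common fixed points is due to Bruck [16].
- The idea of examining the indices at which the distance fails to decrease is Maingé's [4], and Saejung and Yotkaew [17] combined it with Xu's lemma into a single criterion. Estimate (21) has a counterpart in [5, Lemma 3.3]. Our variation is to compare $r_{n+1}$ with $(1-\alpha_n)r_n$ instead of $r_n$, so that the remaining indices need no argument.
- The final product estimate is the usual proof of Xu's lemma [3].
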